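# The price of exact causes in fault trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two fault trees with the same minimal cut sets can name different Halpern–Pearl causes for the same incident. Call a fault tree *exact* if the only basic events it ever names are members of a minimal cut set that has occurred. Every fault tree can be made exact by listing its minimal cut sets, at exponential cost. We prove that, for the original Halpern–Pearl definition, an exponential cost is unavoidable: there are explicit fault trees with $n$ nodes all of whose exact equivalents have $2^{n^{\Omega(1)}}$ nodes. The bound is unconditional, allows arbitrary depth and sharing, and holds even if exactness is required for just one basic event. Under the updated definition the same fault trees are already exact, so the two definitions are exponentially separated in succinctness. For the updated definition we prove exponential lower bounds for shallow fault trees and for fault trees with an event on every edge.

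**Keywords:** Fault trees · Actual causality · Minimal cut sets · Lower bounds

## 1 Introduction

A cellar floods if its drain is blocked ($D$) or if both of its pumps break ($P_1,P_2$). One analyst draws the fault tree $D\vee(P_1\wedge P_2)$. Another introduces, for each pump, the event that it removes no water, and draws $(D\vee P_1)\wedge(D\vee P_2)$. One night the drain is blocked, the first pump is broken and the second is sound. Under the original Halpern–Pearl definition of actual causality [12], the first analyst blames only the drain. The second also blames the first pump, although the two agree on exactly when the cellar floods.

**Actual causes and minimal cut sets.** Caltais, Lopuhaä-Zwakenberg and Stoelinga [6] identified this phenomenon when they classified actual causes in fault trees (FTs). They showed that each member of a minimal cut set (MCS) that has occurred is a cause, under both the original definition **AC-o** and the updated definition **AC-u**. They proved the converse for tree-shaped FTs and for disjunctive normal forms. The members of occurring MCSs are therefore precisely the basic events that are blamed in *every* drawing of the system.

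**Repairing a fault tree.** Further causes can be meaningful when intermediate events are physical subsystems. When gates only organise a formula, one would like a drawing that adds no causes of its own. We call such a drawing *exact*. Most systems have no tree-shaped FT, and the disjunctive normal form can be exponentially large. This leaves the question: ***does every fault tree have a small exact equivalent?***

Two standard routes to a negative answer are blocked. Deciding AC-o is itself NP-complete [6, Thm. 10], so a small exact FT would not give an efficient test for membership of an MCS. Monotone circuit lower bounds do not suffice either: a small FT can be exact for an event whose cause condition needs exponential monotone circuits (Example 2).

**Contributions.** We settle the question for AC-o, and settle two restricted cases for AC-u.

> 1. We construct FTs that have no equivalent of size below $2^{n^{\Omega(1)}}$ that is exact under AC-o, even for one designated basic event (Thm. 2).
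> 2. These FTs are exact under AC-u (Thm. 3). Reproducing the updated verdicts with the original definition can thus take exponentially many events (Cor. 1).
> 3. Their small AC-u-exact equivalents must be deep, and lose exactness when an event is inserted on every edge (Thm. 4).

Proofs are in Appendix A.

## 2 Fault trees

An *FT* is a directed acyclic graph with a unique sink $\mathit{Root}$. Its sources are *basic events* (BEs). Every other node is an AND-gate or an OR-gate, whose *inputs* are its predecessors. Fan-in and fan-out are unrestricted. The *size* is the number of nodes, and the *depth* is the length of a longest path.

A *context* is a set $u$ of failed BEs. A node *fails in* $u$ if it evaluates to 1. A *cut set* is a context in which the root fails, and an *MCS* is an inclusion-minimal cut set. Two FTs are *equivalent* if they have the same BEs and the same cut sets.

A set $P$ of nodes is *supported in* $u$ if its BEs lie in $u$, each AND-gate of $P$ has all its inputs in $P$, and each OR-gate of $P$ has an input in $P$. All nodes of such a set fail in $u$, even if nodes outside $P$ are forced to 0.

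## 3 Actual causality in fault trees

As in [6], every node is a variable on which one may intervene. We need the Halpern–Pearl definitions [10, 12] only for a failed BE as a cause of root failure. For such a singleton their minimality condition is automatic.

**Definition 1.** Suppose the BE $e$ and the root fail in $u$. Then $e$ is an *AC-o cause in* $u$ if there are a set $W$ of other nodes and values $\vec w$ such that:

- (a) the root is 0 under $[e\leftarrow0,\,W\leftarrow\vec w]$;
- (b) the root is 1 under $[e\leftarrow1,\,W\leftarrow\vec w,\,Z\leftarrow\vec z]$ for every set $Z$ of remaining nodes, where $\vec z$ denotes their actual values.

It is an *AC-u cause* if $W$ and $\vec w$ can be chosen so that (b) also holds for every subset of $W$. It is an *MCS cause* if it belongs to an MCS contained in $u$.

**Theorem 1 ([6, Thm. 9]).** *Every MCS cause is an AC-u cause, and every AC-u cause is an AC-o cause. The three notions coincide for tree-shaped FTs and for FTs in disjunctive normal form.*

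**Definition 2.** An FT is *o-exact at* $e$ if, in every context, $e$ is an AC-o cause only when it is an MCS cause. It is *o-exact* if this holds at all BEs. We define *u-exact* in the same way from AC-u.

Under the third, modified definition, causes consisting of BEs depend only on the cut sets [6, Thm. 7], so there is nothing to repair.

Call a path *clean* if no AND-gate on it shares an input with an OR-gate on it. We use two variants of the classifications in [6].

**Lemma 1.** *If there is a clean path from $e$ to the root whose nodes all fail in $u$, then $e$ is an AC-o cause in $u$.*

**Lemma 2.** *A BE $e\in u$ is an AC-u cause in $u$ iff there is a set $D$ of other nodes such that the root fails when $D$ is forced to 0, but not when $D\cup\{e\}$ is forced to 0.*

The converse of Lemma 1 holds as well [6, Thm. 5]. We use it only in Example 2.

*Example 1.* In the second cellar FT with context $\{D,P_1\}$, the path from $P_1$ to the root is clean and all its nodes fail. The only occurring MCS is $\{D\}$, so this FT is not o-exact at $P_1$.

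## 4 The size of exact fault trees

### 4.1 The construction

Let $\ell$ be a sufficiently large integer, and put
$$k=3\ell,\qquad q=\ell^{124},\qquad N=\ell^{131}.$$
The FT $T_\ell$ has three parts.

**A consistency test.** There are $N$ ordered *sites*, each with $q$ *items* of its own. Introduce inputs $y_\psi$ and $y'_\psi$ for every item $\psi$. Introduce an input $y_{\varphi\chi\psi}$ for every three items at strictly increasing sites. For an item $\psi$ at site $\nu$, put
$$h_\psi=y_\psi\wedge\bigwedge_{\mu<\mu'<\nu}\ \bigvee_{\varphi\text{ at }\mu,\ \chi\text{ at }\mu'}\big(y_{\varphi\chi\psi}\wedge h_\varphi\wedge h_\chi\big),$$
and let
$$H=\bigwedge_{\nu}\ \bigvee_{\psi\text{ at }\nu}\big(y'_\psi\wedge h_\psi\big).$$
Each outer conjunction, disjunction and bracket is one gate. Number the inputs $y_1,\dots,y_K$, and let $\operatorname{supp}(i)$ be the set of one or three items in the subscript of $y_i$.

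**A code.** Fix a prime $Q\in[K^3,2K^3]$. A *codeword* is the graph, in the grid $[K]\times\mathbb F_Q$, of a polynomial of degree less than $2k$. The BEs of $T_\ell$ are a designated event $v$ and two events $z_{ij},x_{ij}$ for each grid point. The inputs of $H$ are the gates
$$y_i=\bigvee_j\,(z_{ij}\wedge x_{ij}).$$

A *clash* is a pair $\{z_{ij},z_{ij'}\}$ with $j\ne j'$. We add a gate $\mathit{Code}$, depending only on the $z_{ij}$, which in a clash-free context fails iff the failed $z_{ij}$ form a codeword. To build it, describe the code by $K-2k$ linear equations. For an equation with coefficients $\beta_i$, track partial sums by
$$s_{i,t}=\bigvee_j\,(z_{ij}\wedge s_{i-1,\,t-\beta_ij}),\qquad t\in\mathbb F_Q,$$
where $s_{0,t}$ is 1 for $t=0$ and 0 otherwise. Let $\mathit{Code}$ be the conjunction of the gates $s_{K,0}$ of all equations, and eliminate constants and unused gates.

**A chain of clashes.** Put $t_0=v\wedge\mathit{Code}\wedge H$. List the clashes, and for the $r$-th clash $\{z,z'\}$ put
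$$t_r=(t_{r-1}\vee z)\wedge(t_{r-1}\vee z').$$
The last $t_r$ is the root. Thus $T_\ell$ fails iff a clash occurs or $v\wedge\mathit{Code}\wedge H$ holds. Since $K\le\ell^{765}$, its size is $O(K^2Q^2)=O(\ell^{6120})$.

### 4.2 Exactness under AC-o

**Theorem 2.** *Let $T$ be equivalent to $T_\ell$ and have at most $2^\ell$ nodes. Then there is a context in which $v$ is not an MCS cause, although $T$ has a clean path of failed nodes from $v$ to the root. In particular, $T$ is not o-exact at $v$.*

The difficulty is that a clean path has a memory: an input used by one of its OR-gates is forbidden to all its AND-gates.

*Example 2.* Remove $H$ and the $x_{ij}$ from $T_\ell$, and wire the equations of $\mathit{Code}$ in series. That is, take $v$ as $s_{0,0}$ in the first equation, and the output of each equation as $s_{0,0}$ in the next. Let $t_0$ be the last output.

A path from $v$ meets an OR-gate for one member of every clash. If the path is clean, at most one $z_{ij}$ per row remains for its AND-gates, and these must satisfy every equation. So this small FT is o-exact at $v$. Yet a failed $v$ is an MCS cause iff the failed $z_{ij}$ contain a codeword. This is Andreev's function, which requires exponential monotone circuits [2, 4].

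The proof of Theorem 2 shows that this memory is insufficient to check $H$. We hide an instance of a hard communication problem along one codeword, surrounded by noise that a small FT cannot filter out. We then choose a clean path whose memory has a short description at every scale. If $T$ were exact, a binary search along this path would solve the communication problem too quickly.

### 4.3 Exactness under AC-u

**Theorem 3.** *The FT $T_\ell$ is u-exact.*

**Corollary 1.** *There are $\alpha>0$ and arbitrarily large u-exact FTs, of size $n$, with the following property. Every equivalent FT whose AC-o causes equal the AC-u causes of the given FT, in all contexts, has more than $2^{n^\alpha}$ nodes.*

This follows from Theorems 1–3. One may take $\alpha=10^{-4}$; we have not optimised the constants.

The small size of $T_\ell$ relies on its long chain of shared inputs. The next result shows that this is unavoidable. The *subdivision* of an FT is obtained by inserting a one-input gate on every edge.

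**Theorem 4.** *Let $T$ be equivalent to $T_\ell$ and have $s\le2^\ell$ nodes.*

1. *If $T$ is u-exact at $v$, then it has at least $2^\ell$ paths from $v$ to the root. Hence its depth is at least $\ell/\log_2s$.*
2. *The subdivision of $T$ is not u-exact at $v$.*

## 5 Related work

The closest work is [6], which gives the two exact classes of Theorem 1 and no lower bounds on size. The complexity of *deciding* actual causality is studied in [1, 9]. Meliou et al. [18] relate causes to minimal witnesses for database queries, where only inputs can be changed.

Halpern and Hitchcock [13] ask when causal verdicts survive the addition of variables. Halpern [11] shows that adding variables can let the original definition stand in for the updated one. Corollary 1 shows that this has exponential cost if the new model must be an FT that serves all contexts. It makes no claim about models with arbitrary structural equations.

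Comparing representations by succinctness is the theme of knowledge compilation [8]. Exponential prices for semantic restrictions are also known for hazard-free circuits [15] and multilinear circuits [16]. Exactness places no limit on how often an input is used.

Our proof uses the communication lower bound of Raz and McKenzie [20], in the manner of Karchmer and Wigderson [17], together with Savitch's halving of paths [24]. Lemma 3 is Razborov's approximation method [21] with the robust-sunflower closure of [7, 23]. Lemma 4 is a variant of Håstad's switching lemma [14], proved by Razborov's encoding [22]. The new steps are the hidden instance and the construction of a clean path with short descriptions.

## 6 Conclusions

Under the original definition, the dependence of causes on the drawing of a fault tree cannot in general be removed at polynomial cost. Under the updated definition, an exponentially smaller drawing can give the same verdicts.

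We have not settled the unrestricted question for AC-u. Theorem 4 excludes shallow FTs and subdivisions, but it remains open whether every FT has a deep u-exact equivalent of polynomial size. Our bounds are asymptotic, and it would be useful to know which FTs from practice admit small exact forms.

## A Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof (Lemma 1).* Shortening the path along an edge between two of its nodes preserves the hypotheses. So assume that every gate on it has exactly one input on it. Let $W$ consist of all nodes off the path. Set those that feed an AND-gate of the path to 1, and the others to 0. By cleanness, the off-path inputs of its OR-gates are 0. Every node of the path now copies $e$, which gives (a). All nodes of the path have actual value 1, which gives (b). ∎

*Proof (Lemma 2).* Given $D$, take $W=D$ and $\vec w=\vec0$. Then (a) holds. By monotonicity, under each intervention in (b) every node has at least its value under $[D\leftarrow\vec0]$, so the root fails.

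Conversely, given $W$ and $\vec w$, let $D$ be the part of $W$ that is set to 0. Condition (b) for this subset says that the root fails under $[D\leftarrow\vec0]$. Releasing the nodes that (a) holds at 1 cannot increase the root, so the root is 0 when $D\cup\{e\}$ is forced to 0. ∎

### A.2 Proof of Theorem 3

Let $e$ be an AC-u cause in $u$, with $D$ as in Lemma 2. The nodes that fail under $[D\leftarrow\vec0]$ form a supported set. Choose a minimal supported subset $P$ that contains the root. Then $e\in P$, since otherwise forcing $e$ to 0 would leave the root failed. It suffices to show that the set $C\subseteq u$ of BEs of $P$ is an MCS.

If $t_r\in P$ and the $r$-th clash is not contained in $C$, then $t_{r-1}\in P$. Suppose $C$ contains a clash, and take the one with largest index $r$. This clash, the gates $t_{r'}$ for $r'\ge r$, and their OR-inputs form a supported subset of $P$. By minimality $C$ is this clash, which is an MCS.

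Otherwise $t_0\in P$. Then $v\in C$ and the $z_{ij}$ in $C$ form a codeword. Removing any of these from $C$ makes the root 0.

It remains to treat the $x_{ij}$. By minimality, every node of $P$ except the root feeds a gate of $P$. So if $x_{ij}\in C$, then $(i,j)$ lies on the codeword, and $P$ contains $y_i$ and the unique gate that $y_i$ feeds.

Each input of an OR-gate of $H$ feeds only that gate. Hence an OR-gate of $H$ that lies in $P$ has exactly one input in $P$. Each of its other inputs has a private input $y_i$ with no $x_{ij}$ in $C$, so it does not fail in $C$. Removing any $x_{ij}$ from $C$ therefore turns off $y_i$, and then every node on a path in $P$ from $y_i$ to $H$. The root becomes 0, so $C$ is minimal. ∎

### A.3 Tools

We use two published results. A *$p$-random* subset contains each element independently with probability $p$.

The *pyramid* $\Delta$ of height $d$ has positions $(i,j)$ with $1\le j\le i\le d$. Its apex is $(1,1)$ and its base is the row $i=d$. For $i<d$, the children of $(i,j)$ are $(i+1,j)$ and $(i+1,j+1)$.

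In the *pyramid game*, Alice holds $a_\nu\in[m]$ and Bob holds $b_\nu\colon[m]\to\{0,1\}$ for each $\nu\in\Delta$. Position $\nu$ has colour $b_\nu(a_\nu)$. They must find a *violation*: the apex coloured 0, a base position coloured 1, or a position coloured 1 with both children coloured 0.

**Theorem 5 (Raz–McKenzie [20]).** *For $m=d^{40}$, every deterministic protocol for the pyramid game uses $\Omega(d\log m)$ bits.*

**Theorem 6 (Robust sunflowers [3, 5, 19]; see also [7]).** *There is a constant $C_0$ such that the following holds for $t\ge2$ and $0<p,\delta\le\frac12$. Let $\mathcal A$ be a family of at least $(C_0\log(t/\delta)/p)^t$ sets of size $t$. Then some member has a proper subset $\kappa$ such that, for $p$-random $R$, the set $\kappa\cup R$ contains a member of $\mathcal A$ with probability at least $1-\delta$.*

The next lemma gives the nodes of a circuit small certificates of failure. In it, $C_1$ is a sufficiently large absolute constant.

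**Lemma 3.** *Let $\Omega$ be a finite set, let $0<p\le\frac12$, and let $\sigma\ge C_1k\log(|\Omega|+1)/p$. Let $S$ be a random subset of $\Omega$ with $\Pr[X\subseteq S]\le\sigma^{-|X|}$ whenever $|X|\le2k$. Call a set* feasible *if it has at most $k$ elements and lies in $S$ with positive probability.*

*Consider an AND/OR circuit with at most $2^\ell$ nodes, in which some BEs $e$ carry a feasible set $\lambda(e)$. For $U\subseteq\Omega$, let $u(U)$ consist of the BEs whose $\lambda(e)$ is defined and contained in $U$. Then each node can be given a family of feasible sets, its* kernels, *with the following properties. Write $\Gamma(U)$ for the set of nodes with a kernel contained in $U$.*

1. *With probability at least $1-2^{-\ell}$, every node that fails in $u(S)$ lies in $\Gamma(S)$.*
2. *With probability at least $1-2^{-\ell}$ over a $p$-random $R\subseteq\Omega$, the set $\Gamma(U)$ is supported in $u(U)$ for all $U\supseteq R$.*

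*Proof.* Replace each gate by a tree of binary gates of the same type. This gives at most $2^{2\ell}$ binary gates, and both properties pass back to the original circuit. A BE has the single kernel $\lambda(e)$, or none if this is undefined. A one-input gate has the kernels of its input.

At a binary OR-gate, let $\mathcal A$ consist of the kernels of both inputs. At a binary AND-gate, let it consist of all unions of one kernel of each input. Put $\delta=2^{-k}(|\Omega|+1)^{-2k}$. As long as possible, add a new set $\kappa$ of size at most $2k$ such that $\kappa\cup R$ contains a member of the current family with probability at least $1-\delta$. Let $\mathcal A^*$ be the final family. The kernels of the gate are its feasible members.

*Property 1.* Put $r=C_0\log(2k/\delta)/p$, so that $\sigma\ge2r$. For $k<t\le2k$, the family $\mathcal A^*$ has fewer than $r^t$ minimal members of size $t$. Otherwise Theorem 6 would put a proper subset of one of them in $\mathcal A^*$. So $S$ contains a minimal member of size above $k$ with probability at most $\sum_{t>k}2^{-t}=2^{-k}$. With probability at least $1-2^{2\ell-k}=1-2^{-\ell}$, this happens at no gate. In that case, by induction, if a gate fails in $u(S)$ then $S$ contains a member of its $\mathcal A$. It then contains a minimal member of $\mathcal A^*$, which is a kernel.

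*Property 2.* At most $(|\Omega|+1)^{2k}$ sets are added per gate. So with probability at least $1-2^{-\ell}$, for every added $\kappa$ the set $\kappa\cup R$ contains an earlier member. Then any $U\supseteq R$ that contains a member of $\mathcal A^*$ contains a member of $\mathcal A$. This says that $\Gamma(U)$ is supported. ∎

From now on put
$$d=\ell^3,\qquad m=d^{40}=\ell^{120},\qquad \rho=\frac1{m(\ell+1)},\qquad \varepsilon=\ell^{-124}.$$
Note that $8k\varepsilon/\rho\le\frac12$.

**Lemma 4.** *Fix a set of items and a finite list of its subsets, called* terms, *each consisting of at most $k$ items at distinct sites. Let $B$ be a $\rho'$-random subset of these items, where $\rho\le\rho'\le\frac12$. Let $\mathit{Act}$ be an independent $\varepsilon$-random set of sites, and let $t\ge1$.*

*With probability at least $1-2^{1-t}$, there is $F\subseteq\mathit{Act}$ with $|F|<t$ and the following property. Every term before the first term contained in $B$ (every term, if there is none) has an item outside $B$ whose site is outside $\mathit{Act}\setminus F$.*

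*Proof.* Say that a term *survives* $F$ if each of its items lies in $B$ or at a site of $\mathit{Act}\setminus F$. Start with $F=\varnothing$ and repeatedly take the first surviving term. Stop if there is none, or if it has no item at a site of $\mathit{Act}\setminus F$. Otherwise *mark* its items at these sites and add the sites to $F$.

At the end, the first surviving term, if any, is contained in $B$. Every term contained in $B$ survives, so $F$ has the required property.

We bound the probability that $|F|=f$. Map the outcome $(\mathit{Act},B)$ to $(\mathit{Act}\setminus F,B')$, where $B'$ is $B$ together with the $f$ marked items. For each marked item, in order, record its position in its term, whether it is the last one marked in that term, and whether it lies in $B$. There are at most $(4k)^f$ records.

The image and the record determine the outcome. Suppose the earlier rounds have been recovered, and $B'$ has been restored to $B$ at their sites. The term of the next round is then the first term all of whose items lie in the current $B'$ or at sites of $\mathit{Act}\setminus F$. Indeed, that term has this property. Each earlier term has an item outside $B$ at a site that is outside $\mathit{Act}$ or already restored, so it does not. The record now identifies the marked items of the round.

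An outcome is at most $(2\varepsilon/\rho)^f$ times as likely as its image. Hence $\Pr[|F|=f]\le(8k\varepsilon/\rho)^f\le2^{-f}$. Sum over $f\ge t$. ∎

### A.4 Proof of Theorem 2

Suppose that $T$ is equivalent to $T_\ell$, has at most $2^\ell$ nodes, and has no context as in the theorem. We construct a protocol for the pyramid game that contradicts Theorem 5.

**Step 1: two contexts.** The players share a random *seed* with four independent parts:

- a uniform codeword $c$;
- a $K^{-2}$-random subset $R$ of the grid;
- an $\varepsilon$-random set $\mathit{Act}$ of sites;
- an independent uniform label in $[m]\times\{0,\dots,\ell\}$ for every item.

Fix Alice's input $a$. We list conditions (E1)–(E5) on the seed. Each holds with probability $1-o(1)$, uniformly in $a$, and none involves Bob's input.

**(E1)** $|\mathit{Act}|\ge|\Delta|$. Here $\varepsilon N=\ell^7$ and $|\Delta|\le\ell^6$.

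**(E2)** $R\cap c=\varnothing$, and $c$ is the only codeword in $R\cup c$. Distinct codewords share fewer than $2k$ points, so this fails with probability at most $1/K+Q^{2k}K^{-2(K-2k)}$.

Identify the positions of $\Delta$ with the first $|\Delta|$ sites of $\mathit{Act}$, children before parents. Put $a_\nu=1$ at all other sites, and at all sites if (E1) fails. Let $A_j$ be the set of items that, at their site $\nu$, have a label $(a_\nu,j')$ with $j'\le j$. Thus
$$A_0\subseteq A_1\subseteq\dots\subseteq A_\ell=:A.$$
By symmetry of the labels, this chain is independent of $(c,R,\mathit{Act})$. The set $A_0$ is $\rho$-random. Given $A_0,\dots,A_{j-1}$, the set $A_j\setminus A_{j-1}$ is a $\rho/(1-j\rho)$-random subset of the remaining items.

*Alice's context* $u_a$ consists of $v$, the $z_{ij}$ with $(i,j)\in c$, and the $x_{ij}$ with $(i,j)\in c$ and $\operatorname{supp}(i)\subseteq A$.

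Bob colours each item at a site $\nu\in\Delta$ by applying $b_\nu$ to the first entry of its label. He defines an input $y^b$ of $H$, which is 1 except in three cases:

- $y'_\psi=0$ if $\psi$ is at the apex and has colour 0;
- $y_\psi=0$ if $\psi$ is at the base and has colour 1;
- $y_{\varphi\chi\psi}=0$ if $\psi$ has colour 1, and $\varphi,\chi$ are at the two children of its site and have colour 0.

By induction from the base, $h_\psi=0$ for every item of colour 1. The disjunction for the apex is therefore 0, so $H(y^b)=0$. The items of $A$ at a site $\nu\in\Delta$ have colour $b_\nu(a_\nu)$. Consequently,
$$\text{any }i\text{ with }\operatorname{supp}(i)\subseteq A\text{ and }y^b_i=0\text{ identifies a violation.}\tag{1}$$

*Bob's context* $u_b$ consists of $v$, the $z_{ij}$ with $(i,j)\in R\cup c$, and all $x_{ij}$ except those with $(i,j)\in c$ and $y^b_i=0$.

An MCS containing $v$ has no clash, so its $z_{ij}$ form a codeword. Inside $u_b$ this codeword must be $c$, and then $H$ cannot fail. So $v$ is not an MCS cause in $u_b$. By our assumption on $T$,
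$$T\text{ has no clean path from }v\text{ to the root whose nodes all fail in }u_b.\tag{2}$$

**Step 2: two systems of kernels.** For fixed $c$, apply Lemma 3 to $T$ with $\Omega$ the set of items, $p=\rho$ and $\sigma=q$. Let $S$ contain one uniform item from each site, chosen independently. Put $\lambda(v)=\varnothing$. For $(i,j)\in c$, put $\lambda(z_{ij})=\varnothing$ and $\lambda(x_{ij})=\operatorname{supp}(i)$. Then $u(A)=u_a$.

We call the resulting sets *kernels* and keep the notation $\Gamma$. Both players know them, and each kernel has its items at distinct sites.

**(E3)** The root lies in $\Gamma(A_0)$, and $\Gamma(U)$ is supported in $u(U)$ for all $U\supseteq A_0$.

The second part is Lemma 3(2). For the first, note that the root fails in every $u(S)$: by induction on sites, $h_\psi=1$ for all $\psi\in S$. The set $A_0$ meets every site except with probability at most $N(1-\rho)^q=o(1)$. Given that it does, a uniform choice from $A_0$ at each site is distributed as $S$. Now apply Lemma 3(1).

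For fixed $A$, apply Lemma 3 to $T$ again, with $\Omega$ the grid, $p=K^{-2}$, $\sigma=Q$ and $S=c$. Put $\lambda'(v)=\varnothing$ and $\lambda'(z_{ij})=\{(i,j)\}$. Put $\lambda'(x_{ij})=\{(i,j)\}$ whenever $\operatorname{supp}(i)\subseteq A$. Call the resulting sets *grid kernels*, and write $u'$ and $\Gamma'$ for the corresponding maps. Then $u'(c)=u_a$. Only Alice knows the grid kernels.

**(E4)** Every node that fails in $u_a$ lies in $\Gamma'(c)$, and $\Gamma'(U)$ is supported in $u'(U)$ for all $U\supseteq R$.

**Claim 1.** *Given a node $g$ that fails in $u_a$ but not in $u_b$, the players find a violation with $O(\ell\log\ell)$ bits.*

*Proof.* Alice takes a grid kernel $\kappa\subseteq c$ of $g$. By (E4), $g$ fails in $u'(R\cup\kappa)$, so this context is not contained in $u_b$. Since $R\cap c=\varnothing$, a BE in the difference must be an $x_{ij}$ with $(i,j)\in\kappa$, $\operatorname{supp}(i)\subseteq A$ and $y_i^b=0$. Alice sends the at most $k$ rows $i$ of $\kappa$ with $\operatorname{supp}(i)\subseteq A$. Bob returns one with $y_i^b=0$, and (1) applies. ∎

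**Step 3: certifying that a path is clean.** Number the nodes of $T$ by distinct integers in $[0,2^\ell)$ so that every gate is higher than its inputs. An *interval of level* $j$ is a set $[i2^j,(i+1)2^j)$ inside this range. For $j\ge1$, such an interval $I$ has an upper half $I^+$ and a lower half $I^-$. For nodes $g>g'$, let $I(g,g')$ be the smallest interval containing both. It has $g$ in its upper half and $g'$ in its lower half.

Let $u_0$ consist of all $x_{ij}$ and the $z_{ij}$ with $(i,j)\in c$. Call a node *quiet* if it does not fail in $u_0$. Both players know which nodes are quiet. The root is quiet, all inputs of a quiet OR-gate are quiet, and a quiet AND-gate has a quiet input.

A *descent* is a sequence of quiet nodes in which each node is followed by one of its inputs, and each AND-gate is followed by its lowest quiet input. Let $I$ have positive level and let $G$ be a set of nodes. A step $g\to g'$ with $g\in I$ *respects* $(I,G)$ if:

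- **(R1)** when $g$ is an AND-gate, all its inputs in $I^-$ belong to $G$;
- **(R2)** when $g$ is an OR-gate in $I^+$, none of its inputs in $I^-$ that are lower than $g'$ belongs to $G$.

**Claim 2.** *Suppose that for every interval $I$ of positive level there is a set $G$ such that all steps of a descent that start in $I$ respect $(I,G)$. If the descent ends at a BE, it is a clean path.*

*Proof.* Suppose an AND-gate $g$ and an OR-gate $o$ on it share an input $e$. Then $e$ is quiet.

If $g>o$, the successor of $g$ is at least $o$, and hence higher than $e$. This contradicts the rule for AND-gates.

If $o>g$, the successor of $o$ is at least $g$, and hence higher than $e$. The interval $I=I(o,e)$ contains $g$. For its set $G$, (R1) gives $e\in G$ and (R2) gives $e\notin G$. ∎

**Step 4: Alice's walk.** Alice builds a descent while carrying a kernel of the current node. She starts at the root with a kernel contained in $A_0$. Choices between kernels are made by a fixed order.

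When the walk first enters an interval $I$ of level $j$, let $\kappa_I$ be the kernel it carries. Define the *pool*
$$P_I=A_j\cup\kappa_I.$$
An input $g'$ of the current gate $g$ is *eligible* if it has a kernel contained in $P_{I(g,g')}$. From an AND-gate she moves to its lowest quiet input. From an OR-gate she moves to its lowest eligible input. In both cases she picks up a kernel of $g'$ contained in $P_{I(g,g')}$.

The following invariant holds:
$$\text{while the walk is in }I,\text{ the kernel it carries is contained in }P_I.\tag{3}$$
This is clear on entering $I$. A later step inside $I$ picks a kernel in $P_J$ for some $J\subseteq I$. By induction $\kappa_J\subseteq P_I$, so $P_J\subseteq P_I$.

The walk is well defined. At a gate $g$ with kernel $\kappa$, the set $\Gamma(A_0\cup\kappa)$ is supported by (E3) and contains $g$. By (3), all inputs of an AND-gate and some input of an OR-gate are therefore eligible.

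Every node of the walk lies in $\Gamma(A)$ and so fails in $u_a$. The only quiet BE in $u_a$ is $v$, so the walk ends at $v$.

**Step 5: short descriptions.** The point of the pools is that the walk inside $I^+$ does not depend on $A_j\setminus A_{j-1}$.

Fix an interval $I$ of level $j\ge1$, a quiet node $g\in I^+$ and a kernel $\kappa$ of $g$. The *confined walk* starts at $g$ with $\kappa$ and follows the rules of Step 4, except that OR-gates consider only inputs in $I^+$. It stops when the rules offer no eligible successor in $I^+$. It uses only pools of intervals inside $I^+$, so it is determined by $c$ and $A_0,\dots,A_{j-1}$.

Form a list of terms as follows. Go through the OR-gates of the confined walk in order. For each, go through its inputs in $I^-$ in increasing order. For each kernel $\kappa'$ of such an input, list the term
$$\kappa'\setminus(A_{j-1}\cup\kappa).$$
Conditional on $c,A_0,\dots,A_{j-1}$, this list is fixed. Lemma 4 therefore applies with $B=A_j\setminus A_{j-1}$ and $t=\ell^{3/2}$.

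**(E5)** The conclusion of Lemma 4 holds for all triples $(I,g,\kappa)$.

There are at most $\ell2^\ell(Nq+1)^k=2^{O(\ell\log\ell)}$ triples, so (E5) has probability $1-o(1)$.

Let $I$ be an interval of positive level that Alice's walk meets. If the walk enters $I$ at a node $g\in I^+$, let $F_I$ be the set given by (E5) for $(I,g,\kappa_I)$. Otherwise put $F_I=\varnothing$. Define
$$G_I=\Gamma\big(P_I\cup\{\text{all items at sites of }\mathit{Act}\setminus F_I\}\big).$$

**Claim 3.** *Every step of Alice's walk that starts in $I$ respects $(I,G_I)$. Alice can describe $G_I$ to Bob with $O(\ell^{3/2}\log\ell)$ bits.*

*Proof.* By (3) and (E3), the inputs of every AND-gate of the walk in $I$ lie in $\Gamma(P_I)\subseteq G_I$. This is (R1).

For (R2), we may assume that the walk meets $I^+$. Its part in $I^+$ is an initial part of the confined walk with the same starting node and kernel. The inputs addressed by (R2) are:

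- all inputs in $I^-$ of the OR-gates of this part that precede its last node;
- if the last node is an OR-gate, its inputs in $I^-$ that are lower than its successor.

Their terms form an initial segment of the list. Alice always chooses the lowest eligible input, so none of these inputs has a kernel in $P_I$. Hence none of their terms is contained in $B$. By (E5), every kernel of such an input has an item outside $P_I$ whose site is outside $\mathit{Act}\setminus F_I$. So the input is not in $G_I$.

To describe $G_I$, Alice sends $\kappa_I$, $F_I$ and the values $a_\nu$ for $\nu\in F_I$. Bob knows that $a_\nu=1$ outside $\mathit{Act}$. He can thus compute $P_I$ at every site outside $\mathit{Act}\setminus F_I$, which determines $G_I$. ∎

**Step 6: the protocol.** Assume (E1)–(E5). The players maintain an interval $I$ and two nodes $g,g'$, such that the steps of Alice's walk that start in $I$ lead from $g$ to $g'$. The sets $G_J$ for all $J\supsetneq I$ have already been announced. A *passage* for $(I,g,g')$ is a descent from $g$ to $g'$, possibly without steps, such that:

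1. every step starts at a gate of $I$ that fails in $u_b$;
2. every step respects $(J,G_J)$ for all $J\supsetneq I$;
3. for every interval $J\subseteq I$ of positive level, there is a set $G$ such that all steps starting in $J$ respect $(J,G)$.

Bob can decide on his own whether a passage exists. The players maintain that none does.

Initially $I$ is the whole range, $g$ is the root and $g'=v$. By Claim 2, a passage would be a clean path of nodes failing in $u_b$, contrary to (2).

While $I$ has positive level, Alice announces $G_I$. She also announces the node $g''$ that her walk reaches after its steps starting in $I^+$, with $g''=g$ if there are none. Passages for both $(I^+,g,g'')$ and $(I^-,g'',g')$ would concatenate to a passage for $(I,g,g')$, with $G_I$ serving in condition 3 for $I$ itself. So Bob can name a half without a passage, and they continue there. Alice's walk has a step starting in that half, since otherwise the descent without steps would be a passage.

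After $\ell$ rounds, $I=\{g\}$ and $g\to g'$ is a step of Alice's walk. This step satisfies condition 2 by Claim 3, and condition 3 is empty. It is not a passage, so $g$ does not fail in $u_b$. But $g$ fails in $u_a$, and Claim 1 gives a violation. The total cost is $O(\ell^{5/2}\log\ell)$ bits.

It remains to remove the randomness. For each $a$, a seed satisfies (E1)–(E5) with probability at least $\frac12$. By a union bound, there is a fixed list of $\lceil|\Delta|\log_2m\rceil+1$ seeds that contains such a seed for every $a$. Alice finds one on her own and sends its index, using $O(\log\ell)$ bits.

We obtain a deterministic protocol of cost $O(\ell^{5/2}\log\ell)$. Theorem 5 requires $\Omega(\ell^3\log\ell)$ bits, a contradiction for large $\ell$. The last statement of Theorem 2 follows from Lemma 1. ∎

### A.5 Proof of Theorem 4

*Part 1.* Consider paths $\pi$ from $v$ to the root on which every OR-gate has exactly one input on $\pi$. Let $D_\pi$ be the set of the other inputs of these OR-gates. For a set $U$ of grid points, let $u^U$ consist of $v$, all $x_{ij}$, and the $z_{ij}$ with $(i,j)\in U$. Say that $\pi$ *serves* $U$ if the root fails in $u^U$ when $D_\pi$ is forced to 0.

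Forcing $v$ to 0 as well turns off all of $\pi$. So if $\pi$ serves $U$, then $v$ is an AC-u cause in $u^U$ by Lemma 2. By exactness it is an MCS cause, and hence $U$ contains a codeword.

Every codeword $c$ is served by some path. Take a minimal set $P$ that is supported in $u^c$ and contains the root. It contains $v$, since $u^c\setminus\{v\}$ is not a cut set. By minimality, each node of $P$ other than the root either feeds an AND-gate of $P$, or is the only input in $P$ of an OR-gate of $P$. Following such edges from $v$ gives a path $\pi$ of the required kind with $D_\pi\cap P=\varnothing$. This path serves $c$.

No path serves more than a $2^{-\ell}$ fraction of the codewords. To see this, turn the nodes of $D_\pi$ into BEs with $\lambda$ undefined. Give each remaining $z_{ij}$ the set $\{(i,j)\}$, and all other BEs the empty set. Apply Lemma 3 with $S$ a uniform codeword, $\sigma=Q$ and $p=K^{-2}$.

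If $\pi$ served a larger fraction, the root would have a kernel $\kappa$ by property 1. By property 2, $\pi$ would serve $R\cup\kappa$ with probability $1-o(1)$. But $R\cup\kappa$ contains a codeword with probability at most $Q^{2k}K^{-2(K-k)}=o(1)$, a contradiction.

So there are at least $2^\ell$ paths. An FT of size $s$ and depth $h$ has at most $s^h$ paths from $v$ to the root, which gives the bound on depth.

*Part 2.* Theorem 2 gives a context in which $v$ is not an MCS cause, and a path of failed nodes from $v$ to the root. In the subdivision, let $D$ consist of the inserted nodes on all edges that enter an OR-gate of this path and do not belong to the path.

These nodes feed only those OR-gates. By induction in topological order, forcing $D$ to 0 changes no other node. Forcing $v$ to 0 as well turns off the whole path. By Lemma 2, $v$ is an AC-u cause, so the subdivision is not u-exact at $v$. ∎
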